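# Sharp vaccination capacity for threshold eradication of short infections in an age-dependent SIR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An age-dependent SIR model is started at its endemic equilibrium, and the vaccination rate is bounded by a capacity $\theta$. The disease is declared eradicated when the number of infected individuals falls below $e^{-\Lambda}$ times its endemic value. Infections last a time of order $\varepsilon$, with $1\ll\Lambda\ll1/\varepsilon$. For Lipschitz transmission and recovery rates, the least capacity allowing eradication by a given time is shown to be asymptotic to an explicit constant times $\sqrt{\varepsilon\Lambda}$. It tends to zero, whereas the capacity needed for herd immunity does not. The same holds without a deadline if the ratio of population density to recovery rate is nonincreasing in age. The bound is attained by a nonnegative, bounded output feedback that uses no model parameter: vaccinate while prevalence falls, and stop while it rises. This law is asymptotically time-optimal, and constant schedules need an unboundedly larger capacity. At this scale of capacity, every eradicating input causes an outbreak of at least $(1-o(1))\Lambda$ times the endemic level.

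## 1 Introduction

Vaccination programmes run at a limited rate, and a basic question is how large that rate must be to remove a disease. The classical answer is the herd immunity threshold, at which the reproduction number is brought down to one [1].

Sonveaux and Winkin [12] treat eradication as a feedback problem for an age-dependent SIR model. They design a linearizing state feedback and switch it off once the number of infected individuals is below a threshold $\delta<1$. They leave three matters open: input constraints, an optimal design, and the need to measure the whole state.

This paper addresses the three together, for their model and their threshold criterion, when infections are short compared with a lifetime. In that limit the required capacity is arbitrarily far below the herd immunity threshold. The endemic state is a fast, weakly damped oscillator, and a small, well-timed input amplifies it until a trough crosses the threshold. We determine the asymptotic depth of the deepest trough that any measurable input can produce from the endemic equilibrium. We then reach it using only the growth rate of total prevalence.

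Several ingredients have precedents.

- The nearly conservative oscillations of short infections are studied in [11] and, with age structure, in [2].
- Threshold criteria are used in time-optimal control of a single outbreak [6].
- Khasin, Dykman and Meerson [10] show that resonant vaccine pulses lower the barrier to stochastic extinction. Their calculation is first order in the vaccination rate, and extinction remains a rare event.
- Ballard, Bean and Ross [5] time a reduction of transmission to favour fade-out after a first wave. Simulations in [7] indicate that vaccinating after a peak deepens the next trough.
- Pumping energy into an oscillator is the idea of swing-up control [4], and averaging by invariant measures goes back to work such as [3].

To our knowledge, the sharp capacity law and the optimality of the feedback among all inputs are new. All results concern the deterministic model, whose solutions remain positive. Eradication always means crossing the threshold.

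Section 2 sets up the problem. Section 3 reduces the dynamics to an equation for one amplitude. Section 4 bounds the performance of every input (Theorem 1). Section 5 shows that the feedback attains this bound (Theorem 2 and Corollary 1) and describes its price.

## 2 Model formulation

### 2.1 Normalized SIR model

Let $L$ be the maximal age and $c(a)=B\exp(-\int_0^a\mu)$ the stationary population density. We write the transmission coefficient and recovery rate of [12] as $\beta(a)/\varepsilon$ and $\gamma(a)/\varepsilon$. The susceptible and infected proportions satisfy

$$
(\partial_t+\partial_a)s=-(\Theta+\beta u)s,\qquad
(\partial_t+\partial_a)i=\beta us-\frac{\gamma}{\varepsilon}\,i, \tag{1}
$$

with $s(t,0)=1$ and $i(t,0)=0$. Here $y=\int ci$ is the number of infected individuals and $u=y/\varepsilon$. Integrals without limits are over ages in $[0,L]$. We assume throughout:

- **(A1)** $\beta\ge0$ and $\gamma\ge\gamma_->0$ are Lipschitz on $[0,L]$.
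- **(A2)** $\mu\ge0$ is locally integrable on $[0,L)$ and $\int\mu=\infty$. Thus $c$ is nonincreasing and absolutely continuous, with $c(L)=0$.
- **(A3)** $R_0=\int\beta c/\gamma>1$.

Infinite horizons also require:

- **(M)** $c/\gamma$ is nonincreasing.

Condition (M) holds whenever $\gamma$ is constant, as in the simulations of [12].

Fix a bounded profile $w\ge0$ with $\int\beta w>0$. A measurable input is *admissible with capacity* $\theta$ if $0\le\Theta(t,a)\le\theta w(a)$. The usual contraction argument along characteristics (compare [9]) gives a unique solution with $s,i\ge0$ and $s+i\le1$.

For $f\in W^{1,1}(0,L)$ with $f(L)=0$, the solution satisfies

$$
\frac{d}{dt}\int fs=f(0)+\int f's-\int f(\Theta+\beta u)s, \tag{2}
$$

$$
\frac{d}{dt}\int fi=\int\Big(f'-\frac{\gamma}{\varepsilon}f\Big)i+u\int f\beta s. \tag{3}
$$

Extend $f$ and $c$ by zero beyond $L$, and $\gamma$ by $\gamma(L)$. Put $\Gamma_\varepsilon(a,\tau)=\exp(-\int_0^\tau\gamma(a+\varepsilon r)\,dr)$. For solutions defined for all past times, as ours will be, integration along characteristics gives

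$$
\frac1\varepsilon\int fi=\int_0^\infty u(t-\varepsilon\tau)\int\beta(a)f(a+\varepsilon\tau)\Gamma_\varepsilon(a,\tau)\,s(t-\varepsilon\tau,a)\,da\,d\tau. \tag{4}
$$

### 2.2 Endemic equilibrium

Define $\varphi_\varepsilon(a)=\int_0^\infty c(a+\varepsilon\tau)\Gamma_\varepsilon(a,\tau)\,d\tau$. Then

$$
\varepsilon\varphi_\varepsilon'=\gamma\varphi_\varepsilon-c,\qquad \varphi_\varepsilon(L)=0,\qquad 0\le\gamma_-\varphi_\varepsilon\le c.
$$

By continuity of translations in $L^1$, $\varphi_\varepsilon\to\varphi_0=c/\gamma$ in $W^{1,1}$ as $\varepsilon\to0$.

By (4) with $f=c$, an endemic equilibrium is characterized by

$$
s_\varepsilon(a)=\exp\Big(-u_\varepsilon\int_0^a\beta\Big),\qquad \int\beta\omega_\varepsilon=1,\qquad \omega_\varepsilon:=\varphi_\varepsilon s_\varepsilon.
$$

For small $\varepsilon\ge0$ this has exactly one solution $u_\varepsilon>0$, and $u_\varepsilon\to u_0$. We put $y_\varepsilon=\varepsilon u_\varepsilon$. In general the subscript $\varepsilon$ marks equilibrium values and the subscript $0$ their limits.

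**The system is at this equilibrium, with $\Theta=0$, for $t\le0$.** By (4), $y$ remains positive afterwards.

### 2.3 Eradication problem

The *depth* reached by time $T\in(0,\infty]$ is

$$
\Delta(T)=\sup_{0\le t\le T}\log\frac{y_\varepsilon}{y(t)}.
$$

With $\Lambda=\log(y_\varepsilon/\delta)$, eradication by time $T$ means $\Delta(T)>\Lambda$. We study the regime

$$
\theta\to0,\qquad \varepsilon/\theta^2\to0. \tag{5}
$$

Limits are taken along arbitrary sequences $(\varepsilon,\theta,\Theta)$ satisfying (5), so they are uniform in the input. Constants $C$ never depend on $\varepsilon$, $\theta$ or $\Theta$.

Let $\langle f\rangle=\int f\beta\omega_0$, which is an average, and let $D=1/\gamma$. The results involve

$$
d=\frac{B\beta(0)^2/\gamma(0)+\langle\beta'\rangle}{\langle\beta\rangle}
+u_0\left(\frac{\langle\beta\rangle\langle D^2\rangle}{\langle D\rangle^2}-\frac{\langle\beta D\rangle}{\langle D\rangle}\right), \tag{6}
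$$

$$
A_*(T)=\frac{\langle w\rangle}{4}\int_0^Te^{-dr/3}\,dr,\qquad
K(T)=\frac{A_*(T)^2}{2u_0\langle\beta\rangle\langle D\rangle}. \tag{7}
$$

Under (M), $d>0$ and hence $K(\infty)<\infty$. Indeed, (M) gives $-\omega_0'\ge u_0\beta\omega_0$, so integration by parts yields

$$
2\langle\beta'\rangle\ge u_0\langle\beta^2\rangle-B\beta(0)^2/\gamma(0).
$$

With $\tilde\beta=\beta/\langle\beta\rangle$ and $\tilde D=D/\langle D\rangle$, it follows that

$$
d\ge\tfrac12u_0\langle\beta\rangle\big\langle(\tilde\beta-\tilde D)^2+\tilde D^2\big\rangle>0.
$$

## 3 Dynamical analysis

### 3.1 Oscillator coordinates

Introduce

$$
v=\frac1\varepsilon\int\varphi_\varepsilon i,\qquad z=\log\frac{v}{v_\varepsilon},\qquad p=\frac uv,\qquad P=\frac{p}{p_\varepsilon},\qquad X=\int\beta\varphi_\varepsilon s-1.
$$

Thus $1+X$ is the effective reproduction number and $u=u_\varepsilon Pe^z$. By (4), $p_0=1/\langle D\rangle$. Put also

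$$
F=(\beta\varphi_\varepsilon)(0)+\int(\beta\varphi_\varepsilon)'s,\qquad b=\int\beta^2\varphi_\varepsilon s,\qquad G=\int\beta\varphi_\varepsilon\Theta s.
$$

Equations (2) and (3) give the exact relations

$$
\varepsilon\dot z=pX,\qquad \dot X=F-G-ub. \tag{8}
$$

In particular $F_\varepsilon=u_\varepsilon b_\varepsilon$ and $F_0=u_0\langle\beta\rangle$. The energy

$$
H=\frac{X^2}{2}+\frac{\varepsilon F_\varepsilon}{p_\varepsilon}(e^z-1-z)
$$

therefore satisfies

$$
\dot H=X\big[(F-F_\varepsilon)-F_\varepsilon(P-1)-u(b-b_\varepsilon)-G\big]. \tag{9}
$$

We repeatedly use the fact that $e^z-1-z\le x$ implies $|z|+|e^z-1|\le C(\sqrt x+x)$.

To describe the susceptible profile, let $\dot W+W=u-u_\varepsilon$, with $W=0$ for $t\le0$. Integrating (1) along characteristics, and then by parts, gives $s=s_\varepsilon e^{-\Psi}$ with

$$
\Psi(t,a)=\beta(a)W(t)-\beta(0)W(t-a)+\int_0^aZ(t-a+\sigma,\sigma)\,d\sigma, \tag{10}
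$$

where $Z(t,\sigma)=(\beta-\beta')(\sigma)W(t)+\Theta(t,\sigma)$.

Write $\|f\|_t=\sup_{t'\le t}|f(t')|$, and for $t\ge0$ set

$$
m(t)=\|W\|_t+\theta\min\{t,1\}.
$$

Then $|\Psi|\le Cm$. While $m\le1$, the quantities $s-s_\varepsilon$, $X$, $F-F_\varepsilon$ and $b-b_\varepsilon$ are $O(m)$, and

$$
\int_{t_1}^{t_2}u\,dt\le C(1+t_2-t_1). \tag{11}
$$

### 3.2 A priori estimates

**Lemma 1.** *There is $m_0>0$ such that, for small $\varepsilon$, the condition $m(t)\le m_0$ implies*

$$
\|P-1\|_t\le Cm(t),\qquad \|\dot P\|_t\le C\big(m(t)+\theta+\|u-u_\varepsilon\|_t\big).
$$

*Proof.* Define

$$
f_{\varepsilon,\tau}(a)=\beta(a)(c-\gamma_-\varphi_\varepsilon)(a+\varepsilon\tau)\Gamma_\varepsilon(a,\tau),\qquad
k(t,\tau)=\int f_{\varepsilon,\tau}\,s(t-\varepsilon\tau,\cdot).
$$

The function $f_{\varepsilon,\tau}$ is nonnegative, vanishes at $L$, and has $W^{1,1}$ norm at most $Ce^{-\gamma_-\tau/2}$. Apply (4) to $c-\gamma_-\varphi_\varepsilon$, divide by $p_\varepsilon v(t)$, and use (8):

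$$
P(t)=\frac{\gamma_-}{p_\varepsilon}+\int_0^\infty P(t-\varepsilon\tau)\,e^{-\int_0^\tau(pX)(t-\varepsilon r)\,dr}\,k(t,\tau)\,d\tau. \tag{12}
$$

At equilibrium this gives $\int_0^\infty k_\varepsilon\,d\tau=1-\gamma_-/p_\varepsilon\le1-\kappa_0$, for a fixed $\kappa_0>0$.

As long as $\|P-1\|_t\le1$, the factor multiplying $P(t-\varepsilon\tau)$ differs from $k_\varepsilon(\tau)$ by at most $Cm\,e^{-\gamma_-\tau/4}$. Hence

$$
\|P-1\|_t\le(1-\kappa_0)\|P-1\|_t+Cm.
$$

For small $m_0$, continuity of $P$ gives the first estimate.

Let $N=m(t)+\theta+\|u-u_\varepsilon\|_t$. Subtract the equilibrium version of (2) from (2). This shows that $X$ and $k(\cdot,\tau)$ are Lipschitz on $(-\infty,t]$, with constants $CN$ and $CNe^{-\gamma_-\tau/2}$. Taking differences in (12) gives, for $\ell>0$,

$$
\|P-P(\cdot-\ell)\|_t\le(1-\kappa_0+Cm)\|P-P(\cdot-\ell)\|_t+CN\ell.
$$

This proves the second estimate. $\square$

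**Lemma 2.** *The following hold for sufficiently small $\varepsilon$ and $\theta$, depending on $T$ or $M$.*

*(a) For finite $T$, $\;m(t)+\|H\|_t^{1/2}\le C_T\,\theta t$ on $[0,T]$.*

*(b) Under (M), $\;\|H\|_t\le M\theta^2$ implies $m(t)\le C_M\theta$, with $C_M$ independent of $t$.*

*Proof.* Insert (10) in $X=\int\beta\omega_\varepsilon(e^{-\Psi}-1)$. While $m\le m_0$,

$$
b_\varepsilon W+g_\varepsilon*W=-X+O\big(\theta\min\{t,1\}+m^2\big),
$$

where $g_\varepsilon$ is supported in $[0,L]$ and

$$
g_\varepsilon(r)=-\beta(0)(\beta\omega_\varepsilon)(r)+\int_r^L(\beta\omega_\varepsilon)(a)(\beta-\beta')(a-r)\,da.
$$

These kernels converge uniformly to $g_0$. Grönwall's inequality gives, on $[0,T]$,

$$
m(t)\le C_T\big(\|H\|_t^{1/2}+\theta\min\{t,1\}+m(t)^2\big). \tag{13}
$$

While $m\le\min\{m_0,1/(2C_T)\}$, the last term can be absorbed. Then (9), (11) and Lemma 1 yield

$$
\|H\|_t^{1/2}\le C\theta t+C\int_0^t(1+u(r))\|H\|_r^{1/2}\,dr.
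$$

Grönwall's inequality and (11) give the estimate in (a). For small $\theta$ it prevents $m$ from reaching the imposed bound, which proves (a).

For (b), we show that the constant in (13) can be chosen independent of $T$. Let $\operatorname{Re}\lambda\ge0$ and $\psi(a)=\int_0^a\beta(\sigma)e^{-\lambda(a-\sigma)}d\sigma$, so that $\beta=\psi'+\lambda\psi$. The Laplace transform $\hat g_0$ satisfies

$$
b_0+\hat g_0(\lambda)=(\lambda+1)\int\beta\omega_0\psi.
$$

Moreover,

$$
\operatorname{Re}\int\beta\omega_0\psi=\frac12\int(-\omega_0')|\psi|^2+\operatorname{Re}\lambda\int\omega_0|\psi|^2\ge\frac{u_0}{2}\int\beta\omega_0|\psi|^2>0.
$$

The last inequality is strict because $\psi$ cannot vanish on an interval where $\beta>0$. Thus $b_0+\hat g_0$ has no zero in the closed right half-plane.

The Paley–Wiener theorem [8, Chapter 2, Theorem 4.1] states that the resolvent kernel is then integrable. Hence $\|W\|_t\le C\|b_0W+g_0*W\|_t$ for all $t$, and the same holds with $b_\varepsilon,g_\varepsilon$ for small $\varepsilon$. So (13) is uniform in $T$, and (b) follows from the continuity of $m$. $\square$

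### 3.3 Averaged dynamics

In this subsection we consider a sequence in the regime (5), together with times $t_n\ge0$ such that

$$
m(t_n)+\|H\|_{t_n}^{1/2}\le C\theta. \tag{14}
$$

All functions are restricted to $(-\infty,t_n]$. The rescaled variables $\xi=X/\theta$ and $h=H/\theta^2$ are bounded, and $\varepsilon(|z|+e^z+u)\le C\theta^2$.

A sequence of functions $\sigma_n$ is called *slow* if it is uniformly bounded and

$$
\lim_{\ell\to0}\ \limsup_{n\to\infty}\ \sup_{|t-t'|\le\ell}|\sigma_n(t)-\sigma_n(t')|=0.
$$

Sequences tending uniformly to zero are slow. The next lemma shows that the memory stored in the age profile enters (9) only through slow terms, whatever the input.

**Lemma 3.** *With $b_1=\langle\beta^2\rangle/\langle\beta\rangle$, there are slow $\sigma_1,\sigma_2$ such that*

$$
\dot h=-d\,\xi^2-\xi G/\theta+\sigma_1\xi-(u-u_\varepsilon)(b_1\xi^2+\sigma_2\xi). \tag{15}
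$$

*Proof.* Integrate (10) against some $f\in L^1$. The last two terms become

$$
-\beta(0)\int f(a)W(t-a)\,da+\int_0^L\!\int_0^\infty f(\sigma+r)Z(t-r,\sigma)\,dr\,d\sigma.
$$

Both $W/\theta$ and $Z/\theta$ are bounded. The kernels $r\mapsto f(\sigma+r)\mathbf 1_{r>0}$ are continuous under translation in $L^1$, uniformly in $\sigma$. Therefore

$$
\theta^{-1}\int f\Psi=\Big(\int f\beta\Big)W/\theta+\text{slow}.
$$

In particular $\xi=-\langle\beta\rangle W/\theta+\text{slow}$. Eliminating $W$ gives, whenever $f_n\to f$ in $L^1$,

$$
\frac1\theta\int f_n(s-s_\varepsilon)=\frac{\int f\beta s_0}{\langle\beta\rangle}\,\xi+\text{slow}. \tag{16}
$$

Thus $(b-b_\varepsilon)/\theta=b_1\xi+\text{slow}$ and $(F-F_\varepsilon)/\theta=F_1\xi+\text{slow}$. Integration by parts gives

$$
\langle\beta\rangle F_1=\int(\beta\varphi_0)'\beta s_0=u_0\langle\beta^2\rangle-\langle\beta'\rangle-B\beta(0)^2/\gamma(0).
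$$

It remains to expand $\Pi=(P-1)/\theta$. From (12),

$$
\Pi(t)=\int_0^\infty k_\varepsilon(\tau)\Pi(t-\varepsilon\tau)\,d\tau+R(t),
$$

$$
R(t)=\int_0^\infty\Big[\frac{k(t,\tau)-k_\varepsilon(\tau)}{\theta}-p_\varepsilon k_\varepsilon(\tau)\int_0^\tau\xi(t-\varepsilon r)\,dr\Big]d\tau+O(\theta).
$$

Since $|\dot X|\le C(1+u)\le C\theta^2/\varepsilon$, we have $|\xi(t-\varepsilon\tau)-\xi(t)|\le C\theta\tau$. For fixed $\tau$, apply (16) to $f_{\varepsilon,\tau}\to\beta c(1-\gamma_-D)e^{-\gamma\tau}$. Dominated convergence in $\tau$ gives $R=\alpha\xi+\text{slow}$, with

$$
\alpha=\frac{\langle\beta(1-\gamma_-D)\rangle}{\langle\beta\rangle}-\frac{\langle D(1-\gamma_-D)\rangle}{\langle D\rangle}
=\gamma_-\Big(\frac{\langle D^2\rangle}{\langle D\rangle}-\frac{\langle\beta D\rangle}{\langle\beta\rangle}\Big).
$$

In particular $R(t-\varepsilon\tau)-R(t)\to0$ uniformly in $t$, for each $\tau$. Because $\int_0^\infty k_\varepsilon\,d\tau=1-\gamma_-/p_\varepsilon$, the function $\tilde\Pi=\Pi-p_\varepsilon R/\gamma_-$ satisfies

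$$
\|\tilde\Pi\|_{t_n}\le(1-\kappa_0)\|\tilde\Pi\|_{t_n}+o(1).
$$

Hence $\Pi=(p_0\alpha/\gamma_-)\xi+\text{slow}$. Substitute the three expansions in (9). The coefficient of $-\xi^2$ is $u_0b_1+F_0p_0\alpha/\gamma_--F_1$, which equals $d$. $\square$

**Lemma 4.** *Assume (14), fix $T_1>0$, and translate $[t_n-T_1,t_n]$ to $[0,T_1]$. Along a subsequence, $\sqrt{2h}$ converges uniformly on this window to a function $A$ with $A^2$ Lipschitz. For every subinterval $J=[t_1,t_2]$ and every continuous $f$,*

$$
h(t_2)-h(t_1)=-\int_J(d\,\xi^2+\xi G/\theta)\,dt+o(1), \tag{17}
$$

$$
\int_Jf(\xi)\,dt\to\int_J\frac12\int_{-1}^1f(A(t)r)\,dr\,dt. \tag{18}
$$

*Furthermore,*

$$
\frac{\varepsilon}{\theta^2}\max_{[0,T_1]}\log\frac{y_\varepsilon}{y}\to\frac{\max A^2}{2u_0\langle\beta\rangle\langle D\rangle}. \tag{19}
$$

*Proof.* **Energy balance.** By (8) and Lemma 1,

$$
p_\varepsilon\xi=\varepsilon\dot z/\theta+O(\theta),\qquad b_\varepsilon(u-u_\varepsilon)=-\theta\dot\xi+O(\theta)(1+u).
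$$

So each of the functions $\xi$, $(u-u_\varepsilon)\xi$ and $(u-u_\varepsilon)\xi^2$ has integral $O(\theta)$ over $J$, uniformly in $J$. By (11), each is bounded in $L^1(0,T_1)$.

Their integrals against a slow function therefore tend to zero, uniformly in $J$. To see this, replace the slow function by a step function on a fixed partition, pass to the limit, and refine the partition. Now (15) gives (17), uniformly in $J$. The integrand of (17) is bounded, so the Arzelà–Ascoli theorem provides $A$.

**Equidistribution.** Put $\eta=\varepsilon F_\varepsilon/(p_\varepsilon\theta^2)\to0$ and $\zeta=-\eta z$. Then $\zeta$ is bounded and

$$
h=\xi^2/2+\zeta+\eta(e^z-1),\qquad
\frac{\varepsilon}{\theta^2}\log\frac{y_\varepsilon}{y}=\frac{p_\varepsilon}{F_\varepsilon}\zeta+o(1). \tag{20}
$$

By (11), $e^z$ is bounded in $L^1$. Hence $\zeta-(A^2-\xi^2)/2\to0$ in $L^1$. Since $e^z\le C/\eta$, we also have

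$$
\int_0^{T_1}u|\zeta|\,dt\le C\eta\int_0^{T_1}e^z|z|\,dt\le C\eta\log(1/\eta)\to0.
$$

For a polynomial $\chi$, equation (8) gives

$$
\theta\frac{d}{dt}\big(\chi(\xi)\zeta\big)=\chi'(\xi)\zeta(F-G-ub)-F_\varepsilon P\xi\chi(\xi).
$$

Integrating and using the preceding limits, we obtain

$$
\int_J\partial_\xi\big[\chi(\xi)(A(t)^2-\xi^2)\big]\,dt\to0.
$$

The sequence $\xi$ is bounded, so a subsequence generates a Young measure $(\nu_t)$. This is a family of probability measures such that $f(\xi)$ converges weak-$*$ to $\int_{\mathbb R}f\,d\nu_t$ for every continuous $f$. As $\xi^2\le2h$, the measure $\nu_t$ is supported in $[-A(t),A(t)]$. For almost every $t$, it annihilates $\partial_\xi[\chi(\xi)(A(t)^2-\xi^2)]$ for all polynomials $\chi$.

If $A(t)>0$, every polynomial with zero mean on $[-A(t),A(t)]$ has this form, since it has a primitive vanishing at both endpoints. Thus $\nu_t$ is uniform on that interval. If $A(t)=0$, it is the point mass at zero. This proves (18).

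**Depth.** By (20), $\zeta\le h+\eta$. Conversely, near a maximum point of $A$, (18) shows that $|\xi|$ is below any given positive number on a set of measure bounded away from zero. Since $\zeta-(A^2-\xi^2)/2\to0$ in $L^1$, we get $\max\zeta\to\max A^2/2$. Now (20) gives (19). $\square$

## 4 Limits of vaccination with a given capacity

**Theorem 1 (Bound for all inputs).** *Assume (A1)–(A3), and start at the endemic equilibrium. Let $T$ be finite, or let $T=\infty$ and assume (M). In the regime (5), every admissible input satisfies*

$$
\Delta(T)\le\big(K(T)+o(1)\big)\frac{\theta^2}{\varepsilon}.
$$

*Admissible inputs that are constant in time for $t>0$ satisfy $\Delta(T)=o(\theta^2/\varepsilon)$.*

*Proof.* Consider any window to which Lemma 4 applies. Admissibility gives $0\le G/\theta\le\langle w\rangle+o(1)$, so

$$
-\xi G/\theta\le\langle w\rangle\max\{-\xi,0\}+o(1). \tag{21}
$$

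For the uniform law on $[-A,A]$, the means of $\max\{-\xi,0\}$ and $\xi^2$ are $A/4$ and $A^2/3$. By (17) and (18),

$$
\dot A\le\frac{\langle w\rangle}{4}-\frac d3A\qquad\text{almost everywhere on }\{A>0\}. \tag{22}
$$

For a time-independent input, $G/\theta$ is a bounded constant plus $O(\theta)$ once vaccination has started, and $\xi=0$ before that. Since $\int_J\xi\,dt\to0$, inequality (22) then holds without the term $\langle w\rangle/4$.

Let $T$ be finite. By Lemma 2(a), Lemma 4 applies on $[0,T]$, with $A(0)=0$. The increasing function $A_*$ solves (22) with equality. Comparison on each component of $\{A>0\}$ gives $A\le A_*$, and $A=0$ for time-independent inputs. Both claims follow from (19), since the argument applies to every subsequence.

Let $T=\infty$, and fix $a>A_*(\infty)=3\langle w\rangle/(4d)$. Suppose that along a subsequence $\sqrt{2h}$ reaches $a$, for the first time at $t_n$. Lemma 2(b) gives (14). On the unit window ending at $t_n$, the limit satisfies $A\le a$ and $A(1)=a$. But (22) makes $A$ strictly decreasing near $1$, a contradiction.

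Hence, eventually, $\sqrt{2h}<a$ at all times. By Lemma 2(b), (20) then holds uniformly in time, and it gives the bound on letting $a$ decrease to $A_*(\infty)$. For time-independent inputs, the same argument works for every $a>0$. $\square$

## 5 Closed-loop eradication

### 5.1 Feedback design

Equality in (21) calls for full vaccination when $X<0$ and none when $X>0$. The sign of $X$ can be read approximately from the growth of $y$. Fix any $0<r_0<r_1$ and a Lipschitz function $\Phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,r_0]$ and to $0$ on $[r_1,\infty)$. The vaccination law is

$$
\Theta(t,a)=\theta\,w(a)\,\Phi\!\left(\frac{\dot y(t)}{y(t)}\right). \tag{23}
$$

It is admissible by construction and involves none of $\beta,\gamma,\mu,B,\varepsilon$. It is unaffected by an unknown constant reporting factor in $y$. The offset $r_0$ may be arbitrarily small and serves to start the motion.

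By (3) with $f=c$, the ratio $\dot y/y$ is a locally Lipschitz functional of $(s,i)\in L^\infty\times L^\infty$ on $\{y>0\}$. It is also continuous in time along solutions. The contraction argument along characteristics thus applies to the closed loop. The solution is global because the input is bounded and $y$ stays positive.

**Remark 1.** With the gains chosen in [12] to ensure positivity, the linearizing law contains the term $+\dot y/y$. Law (23) reacts to the growth rate in the opposite direction.

We now work on a finite interval $[0,T]$, where Lemma 2(a) applies. Set

$$
Y=\frac{\xi}{\sqrt\eta},\qquad E=\frac h\eta=\frac{Y^2}{2}+e^z-1-z,\qquad\Omega=\sqrt{\frac{p_\varepsilon F_\varepsilon}{\varepsilon}}.
$$

Then $\dot z=P\Omega Y$ and $\dot y/y=\dot z+\dot P/P$. Lemma 1 gives

$$
|\dot y/y-P\Omega Y|\le C\big(\theta+\|E\|_t^{1/2}+\|E\|_t\big). \tag{24}
$$

Recall that $\sqrt\varepsilon=o(\theta)$ and $\varepsilon E\le C\theta^2$. It follows that

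$$
\Phi=1\ \text{ if }Y\le-\kappa,\qquad\Phi=0\ \text{ if }Y\ge\kappa,\qquad\text{where }\kappa=o(1)\big(\theta+\|E\|_t^{1/2}\big). \tag{25}
$$

In particular, $Y(\frac12-\Phi)\ge|Y|/2-\kappa$.

### 5.2 Departure from the equilibrium

The limiting energy balance also admits the solution $A\equiv0$. The following lemma excludes it.

**Lemma 5.** *There are $t_0,c_0>0$ such that, under (23) and in the regime (5), $\|h\|_t^{1/2}\ge c_0t-o(1)$ for $0\le t\le t_0$.*

*Proof.* Primes denote derivatives in the fast time $\tau=\Omega\int_0^tP\,dr$. By (8), $z'=Y$ and $z''=(F-G)/(F_\varepsilon P)-e^zb/b_\varepsilon$. Let $\vartheta=\theta\langle w\rangle/F_0$. Since $m\le C\theta t$, we can fix $t_0$ so small that eventually, for $t\le t_0$,

$$
z''=1-e^z-\vartheta\Phi+\mathcal E,\qquad|\mathcal E|\le\frac{\vartheta}{100}(1+e^z). \tag{26}
$$

**Step 1: for each fixed $N$, $E$ reaches $N\vartheta^2$ within a fast time $C_N$.** Until it does, write $z=\vartheta(q-\frac12)$ and $\rho^2=q^2+q'^2$. Then $\rho$ is bounded in terms of $N$, and eventually

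$$
q''=-q+\tfrac12-\Phi+\tilde{\mathcal E},\qquad|\tilde{\mathcal E}|\le0.03.
$$

Moreover, (24) shows that $q'\le0$ implies $\dot y/y<r_0$.

Initially $(q,q')=(\frac12,0)$ and $\Phi=1$. While $\Phi=1$, the point $(q,q')$ is within $0.03\tau$ of $(\cos\tau-\frac12,-\sin\tau)$. This forces $q'\le0$ for $\tau\le\pi/2$. By continuity $\Phi=1$ on all of $[0,\pi/2]$, and $\rho(\pi/2)>1.06$.

While $\rho\ge1$, the point turns clockwise at angular speed at least $1-0.53>1/3$. A full turn takes at most $6\pi$, and the integral of $|q'|$ over it is at least $2$. By (25),

$$
(\rho^2)'\ge|q'|/2-o(1).
$$

So $\rho^2$ loses at most $o(1)$ within a turn and gains at least $1-o(1)$ over the whole turn. Hence $\rho$ stays above $1$, and only boundedly many turns can occur.

**Step 2: doubling the energy.** Define $V=E+\vartheta z/2-\vartheta Y|Y|/100$. Equation (26) gives $(Y|Y|)'\le|Y|(4-e^z)$. Together with (25), this yields

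$$
V'\ge\vartheta\Big(\frac{|Y|}{2}-\kappa-\frac{5|Y|}{100}\Big)\ge\vartheta\Big(\frac{|Y|}{4}-\kappa\Big). \tag{27}
$$

Next let $Q=z(e^z-1)$. We have $Q\ge e^z-1-z$ and $|z|(1+e^z)\le C(Q+\sqrt Q)$. For small $\vartheta$, equation (26) therefore gives

$$
-(zY)'\ge Q/2-Y^2-C\vartheta^2\ge E/2-2Y^2-C\vartheta^2. \tag{28}
$$

The constants in this step are absolute.

Start when $E$ first reaches a level $E_1\ge N\vartheta^2$. Consider a subsequent interval of fast length $\ell$ on which $E_1/2\le E\le2E_1$. There,

$$
|Y|\le2\sqrt{E_1},\qquad|z|\le C(\sqrt{E_1}+E_1),\qquad\kappa=o(\sqrt{E_1}).
$$

For large $N$, integrating (28) and using $2Y^2\le4\sqrt{E_1}\,|Y|$ shows that the integral of $|Y|$ over the interval is at least

$$
\frac{\sqrt{E_1}}{32}\,\ell-C(\sqrt{E_1}+E_1).
$$

Also $|V-E|\le C\vartheta(\sqrt{E_1}+E_1)$. Fix $N$ large. By (27), at the end of the interval we eventually have

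$$
E-E_1\ge\frac{\vartheta\sqrt{E_1}}{200}\,\ell-\frac{E_1}{4}.
$$

Thus $E$ cannot fall to $E_1/2$. It reaches $2E_1$ within fast time $250\sqrt{E_1}/\vartheta$, unless $t_0$ is reached first.

Summing over the levels $2^jN\vartheta^2$ gives

$$
\Omega t/2\le\tau\le C_N+C\|E\|_t^{1/2}/\vartheta.
$$

Multiply by $\vartheta\sqrt\eta$. Since $\vartheta\sqrt\eta\,\Omega\to\langle w\rangle$, the lemma follows. $\square$

### 5.3 Optimality of the law

**Theorem 2 (Depth reached in closed loop).** *Under the hypotheses of Theorem 1, the output feedback (23) achieves*

$$
\Delta(T)=\big(K(T)+o(1)\big)\frac{\theta^2}{\varepsilon}.
$$

*Proof.* Let $T$ be finite, and apply Lemma 4 on $[0,T]$. In the variable $\xi$, the switching zone of (25) has half-width $\sqrt\eta\,\kappa=o(1)$. Hence (21) and (22) hold with equality.

By Lemma 5, there are arbitrarily small $t_1$ with $A(t_1)>0$. From such a time on, $A$ stays positive and $A(t)\ge A_*(t-t_1)$. Letting $t_1\to0$ gives $A\ge A_*$, hence $A=A_*$. The limit does not depend on the subsequence, and (19) proves the claim.

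For $T=\infty$, combine Theorem 1 with $\Delta(\infty)\ge\Delta(T')$ and $K(T')\to K(\infty)$. $\square$

**Corollary 1 (Sharp eradication capacity).** *Assume (A1)–(A3), and start at the endemic equilibrium. Let $T$ be finite, or let $T=\infty$ and assume (M). Let $\theta_c(T)$ be the infimum of the capacities for which some admissible input eradicates by time $T$. As $\Lambda\to\infty$ and $\varepsilon\Lambda\to0$,*

$$
\boxed{\ \theta_c(T)\sim\sqrt{\frac{\varepsilon\Lambda}{K(T)}}\ }
$$

*In particular, under (M),*

$$
\theta_c(\infty)\sim\frac{4d}{3\langle w\rangle}\sqrt{2u_0\langle\beta\rangle\langle D\rangle\,\varepsilon\Lambda}.
$$

*In the same limit:*

1. *The feedback (23) eventually eradicates by time $T$ with capacity $q\,\theta_c(T)$, for every fixed $q>1$.*
2. *The least capacity for time-independent inputs, divided by $\theta_c(T)$, tends to infinity.*
3. *If $\varepsilon\Lambda/\theta^2\to K(T)$ with $T$ finite, then the minimal eradication time and the eradication time of (23) both tend to $T$.*

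*Proof.* For fixed $q>0$, the capacity $\theta=q\sqrt{\varepsilon\Lambda/K(T)}$ satisfies (5). By Theorems 1 and 2, both the largest possible depth and the depth under (23) are $(q^2+o(1))\Lambda$. Time-independent inputs give $o(\Lambda)$. The admissible sets increase with $\theta$, so the formula and claims 1 and 2 follow. For claim 3, apply the theorems at horizons slightly below and above $T$, and use that $K$ is strictly increasing. $\square$

At the capacity $\theta_c$, the reproduction number under permanent full vaccination tends to $R_0>1$. The campaign therefore eradicates without approaching herd immunity.

### 5.4 Price of the strategy and an example

On a bounded horizon, only an $O(\theta)$ fraction of the population is vaccinated. Lemma 2(a) also gives $\int_0^Ty\,dt=y_\varepsilon(T+O(\theta))$, so the total burden of infection is unchanged to leading order. That burden is, however, concentrated into outbreaks, and no input avoids them.

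**Theorem 3 (Unavoidable peak).** *Under the hypotheses of Theorem 1, suppose that an admissible input gives $\log(y_\varepsilon/y(t_n))=\Lambda$ at a time $t_n\le T$, with $\liminf\varepsilon\Lambda/\theta^2>0$. Then*

$$
\max_{t\le t_n}y(t)\ge(1-o(1))\,\Lambda\,y_\varepsilon.
$$

*Proof.* Condition (14) holds by Lemma 2 and the proof of Theorem 1. Apply Lemma 4 to the unit window ending at $t_n$. By (20), $h(1)\ge(1-o(1))\eta\Lambda$, so $A(1)>0$.

Fix a small $\ell>0$. By (18), $\xi$ eventually takes a positive value in $[1-2\ell,1-\ell]$ and a negative value in $[1-\ell,1]$. Let $t'$ be its last zero before that negative value. If $e^{z(t')}<1/2$, then $\dot X=F_\varepsilon(1-e^z)+O(\theta)>0$ near $t'$, which is impossible.

Since $e^z-1-z=h/\eta\to\infty$ at $t'$, we must have $z(t')>0$ and $e^{z(t')}\ge h(t')/\eta$. Finally, use $y=y_\varepsilon Pe^z$ and let $\ell\to0$. $\square$

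**Example.** Let $\beta$ and $\gamma$ be constant, let $w=1$, and allow any mortality satisfying (A2). Write $\lambda=\beta u_0$ for the limiting endemic force of infection and $\tau_I=\varepsilon/\gamma$ for the infectious period. Here $d=B\beta/\gamma$ and $\int cs_0=\gamma/\beta$. The critical number of doses per unit time, as a fraction of the birth rate, is therefore

$$
\frac{\theta_c(\infty)\int cs_0}{B}\sim\frac43\sqrt{2\lambda\tau_I\Lambda}.
$$

This replaces the classical fraction $1-1/R_0$. For $\lambda=0.1$ per year, an infectious period of one week and $\Lambda=10$, the leading term is about $0.26$. No error bound is claimed at these values.

## 6 Conclusion and Perspectives

For short infections starting at the endemic equilibrium, the capacity needed to cross an eradication threshold obeys the square-root law of Corollary 1. Theorem 1 shows that no dependence of the input on time or age improves its constant. Theorem 2 shows that a bounded output feedback with no model parameters attains it. The price is a peak of at least about $\Lambda$ times the endemic level (Theorem 3).

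Several questions remain. The population stays supercritical after the campaign, so the deterministic solution rebounds and imported cases could restart transmission. A proof of actual extinction would require a finite stochastic population. Seasonal forcing, spatial asynchrony, nonseparable contacts and measurement noise are not covered. It would also be useful to find the optimal depth for capacities that are not small.
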